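# Hypothesis Testing across Many Distorted Sites: Symmetry Determines the Value of Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations $P$ and $Q$ are each sampled at $K$ sites, with $m$ subjects per site. Every site distorts its measurements by its own unknown element of a group $G$ of affine maps, and no subject is measured twice. We determine how small a difference between $P$ and $Q$ can be detected, in minimal maximum mean discrepancy. Near a compactly supported, nondegenerate law whose symmetry group $S\subset G$ is finite, the minimax separation has exact order
$$m^{-1/2}K^{-1/(2\nu(S))}\qquad\text{for all }K\le e^{cm}.$$
Here $\nu(S)$ is an algebraic invariant of the abstract group $S$. It equals $1$ only for the trivial group, $q$ for the cyclic group of order $q$, and $d+1$ for the sign changes of $d$ features. If $S$ is infinite, additional sites give no polynomial gain at all. Pooling therefore delivers the full sample size $Km$ precisely in the absence of symmetry. The rate is attained by a permutation test whose $p$-value is valid in finite samples.

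## 1 Introduction

Multi-site studies are run to increase the sample size. Their measurements are seldom directly comparable, so a transformation is usually fitted for each site before the data are merged [4]. Zhou, Ravi, Ithapu, Johnson, Wahba and Singh [1] turned this step into a testing problem. Given one source sample and one target sample, they minimize the maximum mean discrepancy (MMD) over a class of transformations. With $m$ observations on each side, their bounds detect discrepancies of order $\sqrt{\log m/m}$.

That analysis does not say whether pooling achieves its purpose. Each new site adds $m$ subjects, but it also adds a transformation that must be learned from those same subjects. The combined data could be worth $Km$ subjects, or only $m$. We show that both extremes occur, along with a hierarchy of cases between them, and we identify what decides the matter.

**A Motivating Example from Biomarker Studies.** The study in [1] corrects twelve cerebrospinal fluid proteins by linear maps, with the aim of avoiding an anchor cohort measured in every batch. Suppose such a study grows to $K$ batches, with arbitrary bounded, nondegenerate populations. If each protein has its own intercept and positive slope, the detectable difference is $(Km)^{-1/2}$, as it would be with perfect anchors. If the slopes may have either sign, it is $m^{-1/2}K^{-1/26}$. If a batch may mix the proteins by a general matrix, it is $m^{-1/2}K^{-o(1)}$.

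Our **key contributions** are as follows. **a)** We find the minimax exponent of pooling for every closed group of affine distortions. The bounds match up to constants whenever the symmetries are finite. **b)** We construct a test that attains this rate and has a finite-sample $p$-value. It needs no densities, parametric model or identifiability of the transformations. **c)** We tie the exponent to degree bounds in invariant theory. **d)** We evaluate it for per-feature corrections in every dimension, and for every symmetry group in the plane.

## 2 Background

For a positive definite matrix $\Lambda$, let $\mathcal K_\Lambda(x,y)=\exp(-(x-y)^T\Lambda(x-y)/2)$. The mean embedding of $P$ is $\mu_\Lambda(P)=\int \mathcal K_\Lambda(x,\cdot)\,dP(x)$, and $\mathrm{MMD}_\Lambda(P,Q)=\|\mu_\Lambda(P)-\mu_\Lambda(Q)\|$ [3]. We omit $\Lambda$ when it is the identity. On any real Hilbert space, the Gaussian kernel $e^{-\|x-y\|^2/2}$ has the feature map
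$$\Phi(x)=e^{-\langle x,x\rangle/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}.$$
Extending $\langle x,x\rangle$ bilinearly makes $\Phi$ entire on the complexified space, with
$$\|\Phi(x+iy)\|=e^{\|y\|^2}.\tag{1}$$

Let $G$ be a closed group of invertible affine maps of $\mathbb R^d$, and write $gP$ for the image of $P$ under $g$. The group acts properly on pairs consisting of a mean and a nonsingular covariance. Hence the *symmetry group* $G_P=\{g\in G:gP=P\}$ of a law with nonsingular covariance is compact.

We next define the exponent. Let a finite group $S$ act orthogonally on a real Hilbert space, and put
$$M_j(u)=\frac1{|S|}\sum_{s\in S}(su)^{\otimes j},\qquad \Delta_S(u,v)=\sum_{j=1}^{2|S|}\|M_j(u)-M_j(v)\|,\qquad d_S(u,v)=\min_{s\in S}\|su-v\|.$$
The entries of $M_j$ span the homogeneous invariant polynomials of degree $j$. The span of two orbits embeds isometrically and equivariantly in $V_S=\mathbb R[S]^2$, two copies of the regular representation. So it suffices to consider
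$$\omega_S(\delta)=\min\{\Delta_S(u,v):u,v\in V_S,\ \|u\|,\|v\|\le1,\ d_S(u,v)\ge\delta\},\qquad 0<\delta\le1.$$
This function is semialgebraic, positive (Lemma A.1) and $O(\delta)$. Its Puiseux expansion [22] therefore gives a rational number $\nu(S)\ge1$ such that
$$\omega_S(\delta)\asymp\delta^{\nu(S)}.\tag{2}$$
This Łojasiewicz exponent depends only on the abstract group, and it can be computed by quantifier elimination.

### 2.1 Related Work

Zhou et al. [1] treat a single pair of samples, and [2] adds identifiability conditions for pooling in the presence of confounding. Group-invariant kernel tests are studied in [18]. Recovering a univariate law up to location and scale from small samples is a classical problem, with identifiability and stability results for a fixed batch size [5, 6, 7].

Two other lines of work supply tools. The first concerns incidental parameters [8]. Corrections of arbitrary or infinite order are available in likelihood-based panel models [9, 10]. Our bias correction is the split-sample Taylor estimator of Koltchinskii and Li [11], used at an order proportional to $m$.

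The second is orbit recovery in Gaussian noise. The principle that orbit moments govern the available information comes from [12, 13], and our likelihood expansion follows theirs. Brunel [14] related slow rates to nontrivial stabilizers in that model. Clustering atoms and comparing their moments are techniques from finite mixtures [15, 16]. Gaussian kernels on mean embeddings appear in [17].

*Overview:* The orbit recovery results concern a finite-dimensional signal, known noise and a compact group. Here the law is arbitrary, it determines its own noise, and the group may be noncompact. To our knowledge, the minimax rate for this problem was not known.

## 3 Model

We observe
$$g_k(X_{ki})\quad\text{and}\quad g'_k(Y_{ki}),\qquad 1\le k\le K,\quad 1\le i\le m.$$
The variables $X_{ki}\sim P$ and $Y_{ki}\sim Q$ are independent, and the maps $g_k,g_k'\in G$ are arbitrary and unknown.

Let $\mathbb B$ be the closed ball of radius $B$ about the origin. Let $\mathcal L$ be the set of laws on $\mathbb B$ with nonsingular covariance. We give it the weak topology, which MMD metrizes. The laws $P,Q$ belong to a compact class $\mathcal P\subset\mathcal L$.

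Their minimal MMD is $D_G(P,Q)=\inf_{g\in G}\mathrm{MMD}(gP,Q)$. One side is held fixed because contracting both would make any two laws close. The hypotheses are

**H₀**: $Q=gP$ for some $g\in G$.

**H_A**: $D_G(P,Q)\ge\varepsilon$.

Fix $\alpha\in(0,1/2)$. The *minimax separation* $\varepsilon^*(\mathcal P)$ is the infimum of those $\varepsilon$ for which some test has both errors at most $\alpha$, uniformly over $P,Q\in\mathcal P$ and all distortions. Positive constants $c,C$ may depend on $G$, $B$, $\mathcal P$ and $\alpha$, but never on $m$ or $K$.

*Remarks:* Suppose $d+1$ affinely independent anchors were measured exactly at every site. Each side could then be merged into one batch of size $Km$, and Theorem 4.1(a) would give separation $O((Km)^{-1/2})$. This is our benchmark.

### 3.1 Smoothed orbit test statistic

Assume that $G_P$ is finite for every $P\in\mathcal P$. The test has four steps.

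**Step 1: Charts.** Fix $P_*\in\mathcal P$, with covariance $\Sigma_*$ and symmetry group $S$. Let $\theta(P)$ list the moments of $P$ up to order $p\ge2$. The group $G$ acts affinely and properly on the open set $\Theta$ of vectors whose covariance part is positive definite.

As $p$ grows, the stabilizers of $\theta(P_*)$ form a decreasing sequence of compact Lie groups with intersection $S$. Such a sequence is eventually constant, so we fix $p$ for which the stabilizer is $S$.

Choose an $S$-invariant inner product. Let $N$ be a small open ball about $\theta(P_*)$ in the affine subspace normal to its orbit. By the slice theorem [20], $(g,n)\mapsto gn$ induces a diffeomorphism from $G\times_SN$ onto an open set $U$. For $\theta\in U$, the set $\{g:g\theta\in N\}$ is thus a single coset $SA(\theta)$. The inverse function theorem shows that $A$ can locally be chosen real analytic. All stabilizers in $U$ are conjugate to subgroups of $S$.

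For $i=1,\dots,5$, let $U_i$ be the $G$-orbit of the ball $N$ shrunk by the factor $i/5$. By properness, the closure of $U_i$ in $\Theta$ lies in $U_{i+1}$ for $i\le4$. Fix finitely many charts whose sets $\{P:\theta(P)\in U_1\}$ cover $\mathcal P$.

**Step 2: An invariant embedding.** In each chart take $\Lambda=t\Sigma_*^{-1}$, with $t$ a large constant. Then $S$ preserves $\mathcal K_\Lambda$, so it acts orthogonally on mean embeddings. For a small constant $\kappa>0$, define
$$\Psi(P)=\frac1{|S|}\sum_{g:\,g\theta(P)\in N}\Phi\big(\kappa\sqrt m\,\mu_\Lambda(gP)\big).\tag{3}$$
This makes sense for any compactly supported signed measure of mass one with $\theta(P)\in U$. It satisfies $\Psi(gP)=\Psi(P)$ for all $g\in G$.

**Step 3: Bias correction.** Let $\tilde P$ be the empirical law of the first $\lfloor m/2\rfloor$ points of a batch. For each $1\le j<r$, divide the remaining points into $j$ nearly equal blocks, with empirical laws $P_{j1},\dots,P_{jj}$. If $\theta(\tilde P)\in U_4$, put
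$$T^\circ=\sum_{j=0}^{r-1}\frac1{j!}\,\partial_{t_1}\!\cdots\partial_{t_j}\Psi\Big(\tilde P+\sum_{i=1}^jt_i(P_{ji}-\tilde P)\Big)\Big|_{t_1=\dots=t_j=0}.\tag{4}$$
Otherwise put $T^\circ=0$. Project $T^\circ$ onto the centered ball of radius $\varrho$, and append the coordinate $\mathbf 1\{\theta(\tilde P)\in U_2\}$. Concatenating over the charts gives a vector $T$. The proof specifies $r\asymp m$ and $\log\varrho\asymp m$.

**Step 4: Permutation.** Compute $T_1,\dots,T_K$ from the source batches and $T_{K+1},\dots,T_{2K}$ from the target batches. Let
$$W=\Big\|\frac1K\sum_{k\le K}T_k-\frac1K\sum_{k>K}T_k\Big\|^2.$$
The $p$-value is the fraction of permutations of the $2K$ vectors that give a statistic at least $W$. We reject when it is at most $\alpha$.

*Summary:* Minimal MMD selects one alignment. The embedding (3) keeps all competing alignments and smooths them at the resolution $m^{-1/2}$ of one batch. After (4) removes the bias, averaging over sites reveals differences below that resolution.

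## 4 Optimality

All proofs are in the supplementary material.

### 4.1 Level and Power of the Test

**Theorem 4.1 (Upper bounds).** *Let $\mathcal P\subset\mathcal L$ be compact.*

*(a) For all $m$ and $K$, $\varepsilon^*(\mathcal P)\le Cm^{-1/2}$.*

*(b) Suppose $G_P$ is finite for every $P\in\mathcal P$. Then $\nu=\max_{P\in\mathcal P}\nu(G_P)$ exists. The test of Section 3.1 has level $\alpha$ under* **H₀**, *even for laws outside $\mathcal P$. If $C\le K\le e^{cm}$, it has power at least $1-\alpha$ for all $P,Q\in\mathcal P$ with*
$$D_G(P,Q)\ge Cm^{-1/2}K^{-1/(2\nu)}.$$

### 4.2 Lower Bounds

**Theorem 4.2 (Cost of a symmetry).** *Let $P_0$ be supported in the open ball and lie in the interior of $\mathcal P$ relative to $\mathcal L$. For every finite subgroup $S\subset G_{P_0}$, there is $c>0$ such that for all $m,K\ge1$,*
$$\varepsilon^*(\mathcal P)\ge c\,m^{-1/2}K^{-1/(2\nu(S))}.$$

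### 4.3 Exact Rates

**Theorem 4.3 (Value of pooling).** *Consider either of the following settings.*

- *Local: $P_0\in\mathcal L$ is supported in the open ball, $\mathcal P$ is a sufficiently small closed MMD ball about $P_0$, and $S=G_{P_0}$.*
- *Global: $G$ has finitely many components, $B$ is sufficiently large, $\mathcal P=\{P\in\mathcal L:\mathrm{Cov}(P)\succeq I/B\}$, and $S$ is a maximal compact subgroup of $G$.*

*If $S$ is finite, then for $1\le K\le e^{cm}$,*
$$\varepsilon^*(\mathcal P)\asymp m^{-1/2}K^{-1/(2\nu(S))}.$$
*If $S$ is infinite, then for every $\delta>0$ and all $m,K$,*
$$c_\delta\,m^{-1/2}K^{-\delta}\le\varepsilon^*(\mathcal P)\le Cm^{-1/2}.$$

Two degree bounds help to evaluate the exponent. Let $\sigma(S)$ be the least $k$ such that invariants of degree at most $k$ separate orbits in every real representation. The Noether number $\beta(S)$ is the least $k$ such that they generate all invariants in every representation.

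**Theorem 4.4 (The exponent).** *For every finite group,*
$$\sigma(S)\le\nu(S)\le\beta(S)\le|S|.$$
*Moreover, $\nu(S)=1$ only for the trivial group, and*
$$\nu(\mathbb Z_q)=q,\qquad \nu(\mathbb Z_2^d)=d+1,\qquad\nu(D_q)=q+1,$$
*where $D_q$ is the dihedral group of order $2q$, $q\ge2$.*

*Remarks:* The noncompact part of $G$ affects only constants. When $S$ is finite, improving on a single pair of sites by a large factor $R$ takes on the order of $R^{2\nu(S)}$ sites. The slow rates are caused by nearly symmetric populations. For any $G$, Theorem 4.1 gives the anchor rate on every compact class of asymmetric laws.

## 5 Examples

The global rates follow by identifying a maximal compact subgroup.

| Distortions allowed at a site | $S$ | Minimax separation |
|---|---|---|
| Shifts and triangular matrices with positive diagonal | trivial | $(Km)^{-1/2}$ |
| $x_j\mapsto a_jx_j+b_j$, with $a_j>0$ | trivial | $(Km)^{-1/2}$ |
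| $x_j\mapsto a_jx_j+b_j$, with $a_j\ne0$ | $\mathbb Z_2^d$ | $m^{-1/2}K^{-1/(2d+2)}$ |
| Planar shifts and rotations by multiples of $2\pi/q$ | $\mathbb Z_q$ | $m^{-1/2}K^{-1/(2q)}$ |
| All isometries, or all affine maps, $d\ge2$ | $O(d)$ | $m^{-1/2}K^{-o(1)}$ |

Finite affine groups in the plane are cyclic or dihedral, so every local exponent there is explicit. For instance, let $G$ be the full affine group and let $P_0$ be uniform on a planar region. The factor multiplying $m^{-1/2}$ is $K^{-1/2}$ for a generic quadrilateral, $K^{-1/8}$ for a triangle, $K^{-1/10}$ for a square, and $K^{-o(1)}$ for a disc.

## 6 Conclusions

Unpaired data attain the rate of a perfect anchor cohort exactly when the admissible populations have no symmetry among the distortions. Otherwise, the invariants of the symmetry group determine the loss.

We have not determined the factor $K^{o(1)}$ for infinite symmetry groups, or the rate when $K>e^{cm}$. The tuning constants of the test come from compactness arguments, and we make no claim of computational efficiency.

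---

# Supplementary Material

## A Preparatory Results

**Lemma A.1 (Few atoms).** *Let $\tau$ be a signed measure with at most $n$ atoms in a closed ball $\mathcal B\subset\mathbb R^D$ with center $z$ and radius $R$. For smooth $f$,*
$$\Big|\int f\,d\tau\Big|\le C_{n,D,R}\,\|f\|_{C^{n-1}(\mathcal B)}\max_{|\gamma|<n}\Big|\int(x-z)^\gamma d\tau\Big|.$$

*Proof.* The Kergin interpolant [21] agrees with $f$ at the atoms $x_0,\dots,x_{n-1}$. It is the polynomial
$$\sum_{j<n}\int D^jf\Big(x_0+\sum_{i=1}^jt_i(x_i-x_0)\Big)[x-x_0,\dots,x-x_{j-1}]\,dt,$$
where the $j$th integral is over $t_i\ge0$, $\sum t_i\le1$. Its coefficients in powers of $x-z$ are at most $C\|f\|_{C^{n-1}(\mathcal B)}$. Integrate it against $\tau$. ∎

Apply the lemma to $f(x)=\langle Z,x^{\otimes j}\rangle$, with $Z$ a unit tensor. For $\|u\|,\|v\|\le1$ and every $j\ge1$, this gives
$$\|M_j(u)-M_j(v)\|\le Cj^{2|S|}\Delta_S(u,v).\tag{5}$$

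**Lemma A.2 (Subgroups).** *If $S'$ is a subgroup of $S$, then $\nu(S')\le\nu(S)$.*

*Proof.* Place $u,v\in V_{S'}$ in the identity summand of the representation induced to $S$. Their $S$-moments are averages of translates of their $S'$-moments. By (5), $\Delta_S(u,v)\le C\Delta_{S'}(u,v)$ on the unit ball. For $s\notin S'$ we have $su\perp v$, so $d_S(u,v)\ge d_{S'}(u,v)/\sqrt2$. Thus $\omega_S(\delta/\sqrt2)\le C\omega_{S'}(\delta)$. ∎

The next lemma holds for vectors of any size. This matters because the arguments of $\Phi$ in (3) have norm of order $\sqrt m$.

**Lemma A.3 (Smoothed orbits).** *Put $\bar\Phi(u)=|S|^{-1}\sum_s\Phi(su)$. In every orthogonal representation of $S$,*
$$\|\bar\Phi(u)-\bar\Phi(v)\|\ge c_S\min\{1,d_S(u,v)\}^{\nu(S)}\qquad\text{for all }u,v.$$

*Proof.* We may work in $V_S$. The left side is the Gaussian MMD between the uniform measures on the two orbits. The corresponding reproducing kernel Hilbert space contains
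$$f_{\gamma,z}(x)=(x-z)^\gamma e^{-\|x-z\|^2/2},$$
with norm independent of $z$.

Suppose the ratio of the left side to $\min\{1,d_S\}^{\nu(S)}$ tends to zero along $(u_n,v_n)$. Testing against $f_{0,u_n}$ shows that $d_S(u_n,v_n)$ is bounded. After moving $v_n$ within its orbit, $\|u_n-v_n\|$ is bounded.

Pass to a subsequence on which each $\|su_n-u_n\|$ is either bounded or tends to infinity. The elements $s$ of the first kind form a subgroup $S'$. Let $z_n$ be the $S'$-average of $u_n$, and put
$$\tau_n=\frac1{|S|}\sum_{s\in S'}(\delta_{su_n}-\delta_{sv_n}),\qquad a_n=\Delta_{S'}(u_n-z_n,v_n-z_n).$$
The measure $\tau_n$ is supported within a fixed distance of $z_n$, and $S'$ fixes $z_n$. By (2), rescaled to that ball, and Lemma A.2,
$$a_n\ge c\,d_S(u_n,v_n)^{\nu(S)}.$$

Apply Lemma A.1 to the measure $e^{-\|x-z_n\|^2/2}\tau_n$ and the functions $(x-z_n)^{\gamma'}e^{\|x-z_n\|^2/2}$ with $|\gamma'|\le2|S'|$. It yields an index $\gamma$ with $|\gamma|<2|S'|$ and
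$$\Big|\int f_{\gamma,z_n}d\tau_n\Big|\ge ca_n.$$

The difference of the orbit measures is $\sum_{h\in S/S'}h\tau_n$. For $h\notin S'$ we have $\|hz_n-z_n\|\to\infty$. Hence $f_{\gamma,z_n}$ and its derivatives tend to zero on a ball of fixed radius about $hz_n$. Lemma A.1 gives $\int f_{\gamma,z_n}d(h\tau_n)=o(a_n)$. The MMD is therefore at least $ca_n$ for large $n$, a contradiction. ∎

For a law on $\mathbb B$, define its weighted moment sequence
$$\xi(P)=\Big((2B)^{-|\gamma|}\int x^\gamma dP\Big)_{\gamma\in\mathbb N^d}\in\ell^2.$$

**Lemma A.4 (Moment coordinates).**

*(i) The empirical law $\hat P$ of $n$ points from a law $P$ on $\mathbb B$ satisfies $\Pr(\|\xi(\hat P)-\xi(P)\|>t)\le Ce^{-cnt^2}$.*

*(ii) The map $(g,\xi(P))\mapsto\mu_\Lambda(gP)$ extends holomorphically to complex affine maps $g$ and complex $\xi\in\ell^2$. It is linear in $\xi$, with operator norm bounded on bounded sets of $g$.*

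*(iii) Let $\mathcal C\subset G$ be compact. If $\Lambda$ is sufficiently large, then $\mathrm{MMD}(gP,gQ)\le C\,\mathrm{MMD}_\Lambda(P,Q)$ for all $g\in\mathcal C$ and all laws $P,Q$.*

*Proof.* (i) We have $\|\xi(\delta_x)\|^2\le(4/3)^d$ on $\mathbb B$. The expected deviation is thus $O(n^{-1/2})$, and McDiarmid's inequality applies.

(ii) Represent the kernel feature of $gx$ by $\Phi(\Lambda^{1/2}gx)=\sum_\gamma F_\gamma(g)x^\gamma$. Cauchy's estimate and (1) give $\|F_\gamma(g)\|\le C(4B)^{-|\gamma|}$ for bounded $g$. The extension is $\sum_\gamma(2B)^{|\gamma|}F_\gamma(g)\xi_\gamma$.

(iii) The quantity $\mathrm{MMD}_\Lambda^2$ integrates the squared modulus of the difference of characteristic functions against $\mathcal N(0,\Lambda)$. If $g$ has linear part $L$, then $\mathrm{MMD}(gP,gQ)=\mathrm{MMD}_{L^TL}(P,Q)$. When $L^TL\preceq\Lambda$, the ratio of the two Gaussian densities is at most $(\det\Lambda/\det L^TL)^{1/2}$. ∎

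**Lemma A.5 (A rigid support).** *Under the assumptions of Theorem 4.2, there is an $S$-invariant law $P^\circ$ whose finite support $\mathcal X$ consists of at least three free $S$-orbits, with the following property. For probability vectors $w,w'$ on $\mathcal X$ sufficiently close to that of $P^\circ$, the laws $P^w,P^{w'}$ belong to $\mathcal P$, and*
$$D_G(P^w,P^{w'})\ge c\min_{s\in S}\|sw-w'\|.$$

*Proof.* Approximate $P_0$ by $\sum_{i=0}^np_i\delta_{x_i}$, with $n\ge d+1$, distinct positive weights, and points near the support of $P_0$. Let $P^\circ$ be its $S$-average. A close enough approximation is supported in the open ball and lies in the interior of $\mathcal P$.

Perturb the points so that $x_0,\dots,x_d$ are affinely independent and all the orbits are free and disjoint. Only finitely many affine maps $g$ satisfy $gx_i\in Sx_i$ for all $i\le d$. Choose $x_{d+1}$ outside the proper affine subspaces $\{x:gx=sx\}$, where $g$ is one of these maps, $s\in S$ and $g\ne s$. Then every affine map preserving each orbit belongs to $S$.

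Restrict $w,w'$ to a small compact neighborhood in which the weights on different orbits lie in disjoint positive intervals. Suppose the inequality fails for every $c$. Then there are sequences with $w_l\to w$, $w_l'\to w'$ and
$$\mathrm{MMD}(g_lP^{w_l},P^{w_l'})=o\big(\min_s\|sw_l-w_l'\|\big).$$

Along a subsequence, each point $g_lx$, $x\in\mathcal X$, converges or escapes to infinity. The limit of the remaining mass has the same Gaussian convolution as $P^{w'}$, so it equals $P^{w'}$. Counting atoms shows that no point escapes and that the limit permutes $\mathcal X$. Thus $g_l$ converges to an affine map. The weights force this map to preserve each orbit, so it lies in $S$. Absorbing it into $w_l$, we may assume $g_l\to\mathrm{id}$.

The difference of the embeddings is now
$$\sum_{x\in\mathcal X}\Big[(w_l-w_l')(x)\,\mathcal K(x,\cdot)+w_l(x)(g_lx-x)^T\nabla_x\mathcal K(x,\cdot)\Big]+o\big(\max_x\|g_lx-x\|\big).$$
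The functions $\mathcal K(x,\cdot)$ and their first derivatives in $x$, for $x\in\mathcal X$, are linearly independent, as their Fourier transforms show. The norm is therefore at least $c\|w_l-w_l'\|$, a contradiction. ∎

## B Optimality

The main step of the upper bound is a statement about one batch. Since $T$ is unchanged when a batch is transformed by an element of $G$, we analyze it on undistorted data.

**Proposition B.1.** *In the setting of Theorem 4.1(b), the tuning can be chosen so that, for all large $m$ and all $P,Q\in\mathcal P$, we have $\mathbb E_P\|T\|^2\le C$ and*
$$\|\mathbb E_PT-\mathbb E_QT\|\ge c\min\{1,\sqrt m\,D_G(P,Q)\}^{\nu}-Ce^{-cm}.\tag{6}$$

*Proof.* Every $G_P$ is conjugate to a subgroup of the group $S$ of some chart. By Lemma A.2, $\nu$ is the maximum of $\nu(S)$ over the charts. Fix one chart.

*Bandwidth.* By properness, the maps that carry some $\theta(P)\in U_4$, $P\in\mathcal P$, into $N$ form a relatively compact set. Choose $t$ so that Lemma A.4(iii) applies to their inverses. Put $u_P=\mu_\Lambda(A(\theta(P))P)$. Using $g=A(\theta(Q))^{-1}sA(\theta(P))$ in the definition of $D_G$ gives
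$$D_G(P,Q)\le C\,d_S(u_P,u_Q)\qquad\text{when }\theta(P),\theta(Q)\in U_3.\tag{7}$$

*Analytic extension.* We work with sequences whose zeroth coordinate is one, and regard $\theta$ as a linear function of $\xi$. By compactness, there is $\eta>0$ such that the following hold whenever $P\in\mathcal P$ and a real $\tilde\xi$ satisfies $\|\tilde\xi-\xi(P)\|\le\eta$.

1. For $i\le4$, if one of $\theta(\tilde\xi),\theta(P)$ lies in $U_i$, then the other lies in $U_{i+1}$.
2. If $\theta(\tilde\xi)\in U_4$, then $\theta$ maps the real ball of radius $3\eta$ about $\tilde\xi$ into $U$. A branch of $A\circ\theta$ on that ball extends holomorphically to the complex ball, with a uniform bound.

In the second case, Lemma A.4(ii) extends $\xi(P)\mapsto u_P$ to a bounded holomorphic map $u(\xi)$, which is real at real points. It is uniformly Lipschitz on the ball of radius $2\eta$, so $\|\mathrm{Im}\,u(\xi)\|\le C\|\mathrm{Im}\,\xi\|$ there. Since $\Psi=\bar\Phi(\kappa\sqrt m\,u)$, equation (1) gives
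$$\|\Psi(\xi)\|\le\exp\big(C_1\kappa^2m\|\mathrm{Im}\,\xi\|^2\big),\qquad\|\xi-\tilde\xi\|\le2\eta.\tag{8}$$

*Second moment.* Let $\tilde\xi=\xi(\tilde P)$ and $h_{ji}=\xi(P_{ji})-\tilde\xi$. Let $\mathcal A$ be the event $\|\tilde\xi-\xi(P)\|\le\eta$. By Lemma A.4(i), $\Pr(\mathcal A^c)\le Ce^{-c_0m}$.

Given $\tilde P$, the vectors $h_{j1},\dots,h_{jj}$ are independent with mean $\xi(P)-\tilde\xi$. Lemma A.4(i) also gives, for $1\le j\le m/2$,
$$\mathbb E\prod_{i\le j}\|h_{ji}\|^2\le\mathbb E\big(\|\tilde\xi-\xi(P)\|^2+Cj/m\big)^j\le(C_2j/m)^j.\tag{9}$$
Choose
$$b=2e^2\sqrt{C_2},\qquad \kappa=\frac1{b\sqrt{C_1}},\qquad r=\big\lfloor m\min\{\eta^2/b^2,1/2\}\big\rfloor,\qquad\varrho=e^{c_0m/2}.$$

For $1\le j\le r$, put $\rho_j=b\sqrt{j/m}\le\eta$. Given $j$ unit directions, apply Cauchy's formula with radius $\rho_j/j$ in each. Using (8) and $j^j/j!\le e^j$, we bound the multilinear norm by
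$$\frac{\|D^j\Psi(\xi)\|}{j!}\le\Big(\frac{e^2}{\rho_j}\Big)^j\tag{10}$$
at all real $\xi$ within $\eta$ of $\tilde\xi$.

By (9) and (10), the $j$th term of (4), restricted to $\mathcal A$, has $L^2$ norm at most $2^{-j}$. The term $j=0$ has norm at most one. Hence $\mathbb E[\|T^\circ\|^2\mathbf 1_{\mathcal A}]\le4$. After projection, $\mathcal A^c$ contributes at most $\varrho^2\Pr(\mathcal A^c)\le C$. Summing over the charts gives $\mathbb E_P\|T\|^2\le C$.

*Bias.* Suppose $\theta(P)\in U_3$. On $\mathcal A$ we have $\theta(\tilde P)\in U_4$. There, $\mathbb E[T^\circ\mid\tilde P]$ is the Taylor polynomial of $\Psi$ of degree $r-1$ about $\tilde\xi$, evaluated at $\xi(P)$. By (10), its remainder has norm at most $(e^2\|\tilde\xi-\xi(P)\|/\rho_r)^r$. By (9), this has expectation at most $2^{-r}$.

Projection changes the mean on $\mathcal A$ by at most $4/\varrho$. The event $\mathcal A^c$ contributes an error of at most $(1+\varrho)\Pr(\mathcal A^c)$. So the projected vector has mean within $Ce^{-cm}$ of $\Psi(P)$.

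*Separation.* Choose a chart with $\theta(P)\in U_1$. If $\theta(Q)\notin U_3$, property 1 shows that the means of the indicator coordinate differ by at least $1-Ce^{-cm}$. If $\theta(Q)\in U_3$, the bias bound applies to both laws. Lemma A.3 and (7) then give
$$\|\Psi(P)-\Psi(Q)\|\ge c\min\{1,\sqrt m\,D_G(P,Q)\}^{\nu(S)}.$$
Both cases imply (6). ∎

### Proof of Theorem 4.1

(a) We use a minimal MMD statistic, as in [1], on the empirical laws $\hat P,\hat Q$ of one batch from each side. Let $Z$ be a compact neighborhood of the mean–covariance pairs of $\mathcal P$, with all covariances nonsingular. Let $M$ be the infimum of $\mathrm{MMD}_\Lambda(g\hat P,g'\hat Q)$ over those $g,g'\in G$ that put both mean–covariance pairs in $Z$. This statistic is invariant, so assume the data are undistorted.

With probability at least $1-\alpha$, both empirical moment sequences are within $Cm^{-1/2}$ of their means. For large $m$, all feasible maps then lie in the compact set $\mathcal C=\{g:gZ\cap Z\ne\emptyset\}$, which is closed under inversion. Choose $\Lambda$ for $\mathcal C$ by Lemma A.4(iii). Parts (ii) and (iii) of that lemma give
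$$M\ge cD_G(P,Q)-Cm^{-1/2}.$$
If $Q=g_0P$, then $g_0\in\mathcal C$ and $(g_0,\mathrm{id})$ is feasible, so $M\le Cm^{-1/2}$. Thresholding $M$ proves the claim for large $m$. For bounded $m$ it follows from $D_G\le\sqrt2$.

(b) Under **H₀**, invariance makes $T_1,\dots,T_{2K}$ independent and identically distributed. The permutation $p$-value is therefore valid.

Under a random permutation, the signs attached to two distinct batches have correlation $-1/(2K-1)$. The permutation mean of the statistic is thus at most $2K^{-2}\sum_k\|T_k\|^2$. By Markov's inequality,
$$p\text{-value}\le\frac{2\sum_k\|T_k\|^2}{K^2W}.$$
By the second moment bound in Proposition B.1, with probability at least $1-\alpha$,
$$\sum_k\|T_k\|^2\le CK\qquad\text{and}\qquad\sqrt W\ge\|\mathbb E_PT-\mathbb E_QT\|-CK^{-1/2}.$$
On this event the test rejects once the means differ by a large enough multiple of $K^{-1/2}$. Inequality (6) guarantees this under the stated conditions. ∎

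### Proof of Theorem 4.2

Write $\nu=\nu(S)$ and take $P^\circ$ from Lemma A.5. Its support has at least three free orbits, so the mean-zero functions in $L^2(P^\circ)$ contain a copy of $V_S$. For $u$ in the unit ball of that copy, put
$$P_u=(1+au)P^\circ,\qquad a=a_0m^{-1/2}.$$
Choose $a_0\le1$ so small that $a_0\|u\|_\infty\le1/2$ and Lemma A.5 applies to all these laws. Then
$$D_G(P_u,P_v)\ge c\,m^{-1/2}d_S(u,v).\tag{11}$$

For every small $\delta$, there are $u,v$ in the unit ball with
$$M_1(v)=0,\qquad d_S(u,v)\ge\delta/2,\qquad\Delta_S(u,v)\le C\delta^\nu.$$
For trivial $S$, take $v=0$ and $\|u\|=\delta$. Otherwise $\nu>1$ by Theorem 4.4, whose proof below is independent of this one. Take a minimizer in the definition of $\omega_S(\delta)$, and project both vectors off the invariant subspace. This cannot increase $\Delta_S$. It reduces $d_S$ by at most $\|M_1(u)-M_1(v)\|\le C\delta^\nu=o(\delta)$.

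Draw the distortions independently and uniformly from $S$. Relative to $(P^\circ)^m$, a batch from $P_u$ has density
$$L_u(x)=\frac1{|S|}\sum_{s\in S}\prod_{i=1}^m\big(1+a(su)(x_i)\big)=\sum_{I\subset[m]}a^{|I|}M_{|I|}(u)(x_I).$$
Terms with different $I$ are orthogonal. By (5),
$$\|L_u-L_v\|_2^2=\sum_{j=1}^m\binom mja^{2j}\|M_j(u)-M_j(v)\|^2\le C\delta^{2\nu}\sum_{j\ge1}\frac{j^{4|S|}}{j!}\le C\delta^{2\nu}.$$

Now use Jensen's inequality, the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $M_1(v)=0$. They give $L_v\ge\exp(-ma^2\|v\|_\infty^2)\ge e^{-1/4}$. The $\chi^2$ divergence for one batch is therefore at most $C\delta^{2\nu}$.

Compare the null pair $(P_v,P_v)$ with the alternative pair $(P_u,P_v)$. The $\chi^2$ divergence of the full experiments is at most $\exp(CK\delta^{2\nu})-1$. Take $\delta=cK^{-1/(2\nu)}$ with $c$ small. The total variation distance is then below $1-2\alpha$, so no test has both errors at most $\alpha$. Inequality (11) completes the proof. ∎

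### Proof of Theorem 4.3

In the local setting, a small closed ball about $P_0$ is a compact subset of $\mathcal L$. If $S$ is finite, a small enough ball lies in the chart at $P_0$. All its symmetry groups are then conjugate to subgroups of $S$.

In the global setting, every compact subgroup of $G$ is conjugate to a subgroup of $S$ [23]. Averaging the uniform law on the unit ball over $S$ gives an $S$-invariant law $P_0$. For large $B$, it is supported in the open ball and is interior to $\mathcal P$.

For finite $S$, the upper bound follows from Theorem 4.1(b) and Lemma A.2, with Theorem 4.1(a) covering bounded $K$. Theorem 4.2 gives the lower bound.

An infinite compact Lie group contains a circle, and hence $\mathbb Z_q$ for every $q$. Theorem 4.2 and $\nu(\mathbb Z_q)=q$ give the lower bound $c_qm^{-1/2}K^{-1/(2q)}$. Theorem 4.1(a) gives the upper bound. ∎

### Proof of Theorem 4.4

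We use Noether's bound $\beta(S)\le|S|$ and two results of Schmid [19]: $\beta(S')\le\beta(S)$ for subgroups $S'$, and $\beta(D_q)=q+1$. Noether numbers over $\mathbb R$ and $\mathbb C$ agree by complexification.

*Lower bound.* There are distinct orbits $Su\ne Sv$ with equal moments below order $\sigma(S)$. Then $d_S(tu,tv)\asymp t$ and $\Delta_S(tu,tv)=O(t^{\sigma(S)})$ as $t\to0$. Thus $\nu(S)\ge\sigma(S)$.

*Upper bound.* Put $\beta=\beta(S)$. We prove $\Delta_S\ge c\,d_S^\beta$ on the unit ball by induction on $|S|$. The trivial group is immediate. The invariant components of $u$ and $v$ differ by at most $\Delta_S(u,v)$, and removing them cannot increase $\Delta_S$. We may therefore work in a representation with no nonzero invariant vector.

First suppose $\max\{\|u\|,\|v\|\}=1$. If the bound fails, there are such pairs with $\Delta_S(u_n,v_n)=o(d_S(u_n,v_n)^\beta)$. After passing to a subsequence and moving $v_n$ within its orbit, both sequences converge to one unit vector $u_*$. Its stabilizer $S'$ is a proper subgroup.

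Take a smooth cutoff equal to one near $u_*$ and zero near the rest of its orbit. Apply Lemma A.1 to this cutoff times monomials. With the induction hypothesis, this gives for large $n$
$$C\Delta_S(u_n,v_n)\ge\Delta_{S'}(u_n,v_n)\ge c\,d_{S'}(u_n,v_n)^{\beta(S')}\ge c\,d_S(u_n,v_n)^\beta,$$
a contradiction.

Every invariant is a polynomial in the invariants of degree at most $\beta$. Hence $\Delta_S(u,v)\le C\sum_{j\le\beta}\|M_j(u)-M_j(v)\|$ on the unit ball. For a normalized pair and $0<t\le1$, it follows that
$$\Delta_S(tu,tv)\ge t^\beta\sum_{j\le\beta}\|M_j(u)-M_j(v)\|\ge c\,d_S(tu,tv)^\beta.$$
This proves $\nu(S)\le\beta(S)$.

*Values.* Let $\mathbb Z_q$ act on $\mathbb C$ by rotations. Invariants of degree below $q$ depend only on $|z|$, so $\sigma(\mathbb Z_q)\ge q$. Hence $\nu(\mathbb Z_q)=q$. By Lemma A.2, every nontrivial group has $\nu\ge2$.

Let $S$ be a reflection group with $n$ reflecting hyperplanes. Add a coordinate $y$ on which $S$ acts by the determinant. If $z$ has trivial stabilizer, then $(z,1)$ and $(z,-1)$ lie in different orbits. In an invariant polynomial, the coefficient of an odd power of $y$ vanishes on all $n$ hyperplanes. Separating these orbits therefore needs degree at least $n+1$.

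This gives $\sigma(D_q)\ge q+1$ and $\sigma(\mathbb Z_2^d)\ge d+1$. The first bound matches $\beta(D_q)$. For the second, indecomposable invariant monomials correspond to minimal zero-sum sequences in $\mathbb F_2^d$. These have length at most $d+1$, so $\beta(\mathbb Z_2^d)\le d+1$. ∎
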